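\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

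\title{The cost of topology for generative models\\ on unknown manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of generators are the usual remedy for data whose support has nontrivial topology. We determine how many generators are needed and what is lost by using fewer. For plain sampling on a connected manifold, a single smooth generator with a Gaussian input of the intrinsic dimension is exact, and attains the minimax rates. When the generators must come with encoders, the required number is the Lusternik--Schnirelmann category of the manifold. For conditional sampling it is the Schwarz genus of the bundle of supports, whatever the latent space. With $m$ conditional generators that are $L$-Lipschitz in the condition, the best possible error is of exact order $L^{-\kappa_m}$, where the integer $\kappa_m$ is a homotopy invariant. The minimax risk is the sum of this term and the usual nonparametric rate, up to logarithms. The same integer is the order at which the moments of the Jacobian of an exact sampler must become infinite.
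\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From atlases of generators to topological invariants}

A closed manifold has no global chart. This fact has shaped the statistical theory of generative models under the manifold hypothesis. The tractable Wasserstein GAN of \citet{SAL} is confined to deformed tori, and general manifolds have been handled with mixtures of local generators \citep{TYa,TYb}. Recently, \citet{S25} wrote every smooth positive density on a closed $d$-dimensional manifold as a mixture of $m$ smooth images of the Gaussian measure. By learning these maps together with approximate inverses, he obtained an estimator that is minimax optimal for all Hölder Integral Probability Metrics (IPMs) of order $\gamma\geq1$. In these works $m$ is the size of a cover by small balls. They leave open whether several generators are needed at all, and what happens when there are too few.

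We answer both questions. The answer depends on the task.
\begin{itemize}
\item (i) \emph{Sampling} a law on a connected manifold takes one generator, with no loss in latent dimension or smoothness.
\item (ii) \emph{Sampling and encoding} takes as many generator--encoder pairs as the Lusternik--Schnirelmann category of the manifold.
\item (iii) \emph{Conditional sampling} takes as many generators as the Schwarz genus of the bundle formed by the conditional supports.
\item (iv) Below these thresholds, the optimal error is an exact integer power of the Lipschitz constant. We identify this power for every manifold and every bundle with connected fibres.
\end{itemize}

The simplest instance of (iii) is the following. Given a direction $x\in\mathbb S^2$, one has to draw a uniform unit vector orthogonal to $x$. Each conditional law is uniform on a circle and depends smoothly on $x$. Yet every generator $g(x,z)$ that is $L$-Lipschitz in $x$ puts a fraction at least $cL^{-2}$ of its samples at a fixed distance from the correct circle, and every exact generator satisfies $\E\|\nabla_xg\|^2=\infty$. Nothing is assumed about the seed $z$, so this applies to GANs, flows and diffusion samplers alike. With two generators the difficulty disappears.

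\subsection{Related works}

\subsubsection{Sections of fibrations and maps with singularities}

The genus of a fibration is the least number of local sections whose domains cover the base. It was introduced by \citet{Schwarz} as a generalization of the Lusternik--Schnirelmann category \citep{CLOT}. \citet{Smale} and \citet{Farber} used it to count the branches of deterministic algorithms for root finding and motion planning. We use it in the same spirit for sampling, where a whole law has to be reproduced and errors are allowed.

Our quantitative arguments borrow two devices from geometric measure theory: the random displacement of a skeleton, and the retraction away from its dual \citep{FF}. They underlie the theory of Sobolev maps between manifolds \citep{White,HL}, in which the homotopy type on a skeleton decides the existence of maps of finite energy. The logarithm in Theorem~\ref{thm:moments} is a relative of the vortex energy bounds of \citet{Sandier} and \citet{Jerrard}.

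\subsubsection{Topological limitations of generative models}

We refer to \citet{survey} for a survey, and describe the results closest to ours.
\begin{itemize}
\item \citet{Tanielian} and \citet{Salmona} use Gaussian isoperimetry to show that a Lipschitz generator must place mass between separated modes. See also \citet{Tam} for gradient lower bounds for push-forward models. The isoperimetric obstruction comes from disconnectedness, whereas all our supports are connected.
\item \citet{Cornish} prove that the bi-Lipschitz constant of a flow diverges when the supports are not homeomorphic. \citet{KS} show that an autoencoder can be accurate outside a set of small measure but not everywhere. Neither work gives a rate.
\item \citet{KO} and \citet{Dahal} approximate a manifold, or a law on it, by a single network. They do not give an exact representation with a bounded Hölder norm of the optimal order.
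\item The theory of conditional generators rests on the noise outsourcing lemma, which provides a measurable generator. Its regularity is then assumed \citep{Zhou}. Continuous or smooth versions are known under conditions such as a common support or convex supports \citep{BC,Quas,JKR}. In the other direction, \citet{Lavenant} uses the two complex square roots to build a family of measures of finite Dirichlet energy which is not a superposition of $H^1$ maps. Minimax rates for conditional laws on manifolds, with no constraint on the sampler, are obtained by \citet{TLY}.
\end{itemize}
To our knowledge, neither the exact number of generators nor matching upper and lower rates were known for obstructions other than disconnectedness.

\section{Setting and main result}

\subsection{Hölder spaces, IPMs and notations}

We write $\cH^s_K$ for the ball of radius $K$ in the Hölder space of order $s$, and $\|\cdot\|_s$ for its norm. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. On a compact manifold, norms are computed in a fixed finite atlas. The Hölder IPM of order $\gamma>0$ is
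\[
d_\gamma(\mu,\nu)=\sup_{h\in\cH^\gamma_1}\Big|\int h\,d\mu-\int h\,d\nu\Big|.
\]
On bounded sets $d_1$ is equivalent to the Wasserstein distance $W_1$. The standard Gaussian measure on $\R^k$ is $\gamma_k$, the Hausdorff distance is $\mathbb H$, and $A^t$ is the open $t$-neighbourhood of a set $A$.

Fix $\beta>1$. As in \citet{S25}, $\cP_\beta$ is the set of laws having a density in $\cH^\beta_K$, bounded below by $K^{-1}$, on a closed $d$-dimensional submanifold of $B^p(0,K)$. Within distance $K^{-1}$ of each of its points, the submanifold has to be the graph of an $\cH^{\beta+1}_K$ map over its tangent space. For $d\geq 2$ and $\gamma\geq1$, the minimax risk over $\cP_\beta$ for $d_\gamma$ equals, up to a power of $\log n$,
\begin{equation}\label{eq:rate}
r_n(\gamma,d)=n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-1/2}
\end{equation}
\citep{TYa}; see also \citet[Theorem 13]{S24}.

\subsection{Assumptions}

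The condition $x$ ranges over a closed connected $C^\infty$ submanifold $\cX\subset\R^{p_0}$ of dimension $b\geq0$. It has a known law $\lambda$ with a smooth positive density. The unconditional problem is the case where $\cX$ is a point.

The topological type of the problem is given by a closed $C^\infty$ submanifold $\cE\subset\R^N$ and a smooth submersion $\pi:\cE\to\cX$ whose fibres $\cE_x=\pi^{-1}(x)$ are connected and of dimension $d\geq1$. By Ehresmann's theorem $\pi$ is a fibre bundle, so it has the homotopy lifting property. The position of the fibres in the data space and the densities on them are unknown.

\begin{assumption}[Statistical model]\label{ass}
The target $\mu=(\mu_x)_{x\in\cX}$ is given by the probability measures $\mu_x=F_\#(f\vol_{\cE_x})$, where
\begin{itemize}
\item $f\in\cH^\beta_K(\cE,\R)$ and $f\geq K^{-1}$;
\item $F\in\cH^{\beta+1}_K(\cE,\R^p)$ and $\|F(e)-F(e')\|\geq K^{-1}\|e-e'\|$ whenever $\pi(e)=\pi(e')$.
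\end{itemize}
\end{assumption}

We denote this class by $\cP(\cE,K)$, and the support of $\mu_x$ by $\cM_x=F(\cE_x)$. The joint law $\lambda(dx)\mu_x(dy)$ is supported on the manifold $\cM=(\pi,F)(\cE)$ of dimension $b+d$. The distance $d_\gamma$ between two conditional laws means the distance between the joint laws.

Constants $c,C,C_2$ may change from line to line. They depend on the bundle, $\lambda,p,\beta,K$, and on $m,\gamma,q$ when these appear. They never depend on the target or on the sampler. We write $\asymp$ for equality up to such constants.

\begin{definition}[Sampler]
A sampler with $m$ generators consists of a seed $Z$ with values in any measurable space, measurable maps $g_1,\dots,g_m$ from pairs $(x,z)$ to $\R^p$, and measurable weights $\alpha_i:\cX\to[0,1]$ with sum one. Given $x$, it draws $Z$ and an independent index $I$ with law $\alpha(x)$, and returns $g_I(x,Z)$. The law of $Z$ does not depend on $x$. The law of the output is denoted by $\nu_x$, and the sampler is \emph{exact} if $\nu_x=\mu_x$ for almost every $x$. We write $\cS_{m,L}$ for the set of samplers such that all maps $g_i(\cdot,z)$ are $L$-Lipschitz.
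\end{definition}

We now define the invariants. Fix a smooth triangulation of each manifold, and denote its $q$-skeleton by a superscript $(q)$. For $S\subset\cX$, let $\gen(S)$ be the least number of relatively open sets covering $S$ over each of which $\pi$ has a continuous section. When $\cX$ is a point and $S\subset\cE$, let $\cat(S)$ be the least number of relatively open sets covering $S$ whose inclusions in $\cE$ are null-homotopic. Thus $\gen(\cX)$ is the Schwarz genus, and $\cat(\cE)=\cat(\cM)$ is the Lusternik--Schnirelmann category, normalized so that spheres have category $2$.

\begin{definition}[Topological exponents]
For $m\geq1$, with $\min\emptyset=\infty$, let
\[
\kappa_m=\min\{q:\ \gen(\cX^{(q)})>m\},\qquad \ell_m=\min\{q:\ \cat(\cE^{(q)})>m\}.
\]
\end{definition}

By cellular approximation these numbers do not depend on the triangulation. We have $\kappa_m=\infty$ exactly when $m\geq\gen(\cX)$, and $\ell_m=\infty$ exactly when $m\geq\cat(\cM)$. The following classical bounds often determine them. Their proof is recalled in Section~\ref{app:tech}.

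\begin{lemma}[\citealp{Schwarz}]\label{lem:classical}
We have $\kappa_m\geq2m$ and $\ell_m\geq m$. If $m$ cohomology classes of $\cX$ in the kernel of $\pi^*$ have a nonzero product of degree $q$, then $\kappa_m\leq q$. If $m$ classes of $\cE$ of positive degree have a nonzero product of degree $q$, then $\ell_m\leq q$.
\end{lemma}

\subsection{Main result}

We use the convention $L^{-\infty}=0$.

\begin{theorem}[Informal version of Theorems \ref{thm:one}, \ref{thm:lip}, \ref{thm:minimax} and \ref{thm:enc}]
If $\beta\notin\mathbb N$, every law in $\cP_\beta$ with connected support equals $g_\#\gamma_d$ for a single $g\in\cH^{\beta+1}_C$. With $m$ generators and $m$ encoders of Lipschitz constant $L$, the optimal sum of the generation and reconstruction errors is of order $L^{-\ell_m}$. In the conditional problem, for every target $\mu$ and every $\gamma\geq1$,
\[
\inf_{\nu\in\cS_{m,L}}d_\gamma(\nu,\mu)\asymp L^{-\kappa_m},
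\qquad
\inf_{\hat\nu\in\cS_{m,L}}\ \sup_{\mu\in\cP(\cE,K)}\E\,d_\gamma(\hat\nu,\mu)\underset{\mathrm{polylog}(n)}{\asymp} r_n(\gamma,b+d)+L^{-\kappa_m}.
\]
\end{theorem}

The exponent $\kappa_m$ depends neither on the smoothness of the target nor on the order of the metric. These results concern representation and statistical risk. We make no claim about the cost of training.

\section{Construction of the generators}

\subsection{One generator for a connected manifold}

The absence of a global chart only rules out injective parametrizations. A long thin box can be wound around the manifold until it covers it. The overlaps do not harm the smoothness of the density, because a compactified Gaussian vanishes to infinite order on the boundary of the box.

\begin{theorem}\label{thm:one}
Let $\beta\notin\mathbb N$. There is $C=C(p,d,\beta,K)$ such that every $\mu\in\cP_\beta$ with connected support $\cM$ can be written as $\mu=g_\#\gamma_d$, where $g\in\cH^{\beta+1}_C(\R^d,\R^p)$ is a local diffeomorphism onto $\cM$.
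\end{theorem}

The proof is in Section~\ref{app:one}. For integer $\beta$ the theorem applies to every smaller non-integer exponent. It shows that for connected supports one may take $m=1$ in Proposition~1 of \citet{S25}, and that the rates of that paper are attained by one generator.

\begin{corollary}\label{cor:one}
Let $\beta\notin\mathbb N$, $d\geq2$ and $\mathcal G=\{g\in\cH^{\beta+1}_C:\ g_\#\gamma_d\in\cP_\beta\}$. Let $\mu_n$ be the empirical measure of an $n$-sample from a law $\mu\in\cP_\beta$ with connected support, and let $\hat g$ minimize $d_{d/2}(g_\#\gamma_d,\mu_n)$ over $\mathcal G$ up to $1/n$. Then for all $\gamma\geq1$,
\[
\E\,d_\gamma(\hat g_\#\gamma_d,\mu)\leq C\log(n)^{C_2}r_n(\gamma,d).
\]
\end{corollary}

\subsection{From one valid sample to the whole conditional law}

The next result is the main analytic step. It says that \emph{resampling} is never obstructed: any point of a fibre can be turned smoothly into an exact sample from that fibre.

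\begin{proposition}\label{prop:resample}
Let $\mu\in\cP(\cE,K)$ and $k=b+2d+1$. There are maps $\Theta\in\cH^\beta_C(\cE\times\R^k,\cE)$ and $\zeta\in\cH^\beta_C(\cE,\R^k)$ such that for all $x\in\cX$ and $e\in\cE_x$,
\[
\Theta(e,\cdot)_\#\gamma_k=f\vol_{\cE_x}\qquad\text{and}\qquad\Theta(e,\zeta(e))=e.
\]
\end{proposition}

The proof is in Section~\ref{app:resample}. Any section $\sigma$ of $\pi$ now gives an exact generator $F\circ\Theta(\sigma(x),z)$. The densities have left the problem, and it remains to choose sections.

\subsection{Cutting along a dual skeleton}

When $m$ sections cannot cover $\cX$, they still cover the complement of a polyhedron of codimension $\kappa_m$. Their derivatives blow up like the inverse of the distance to it.

\begin{proposition}\label{prop:cond}
Let $\mu\in\cP(\cE,K)$ and $Z\sim\gamma_k$ with $k=b+2d+1$.
\begin{itemize}
\item[a)] If $\kappa_m=\infty$, there is an exact sampler with smooth weights and $m$ generators in $\cH^\beta_C(\cX\times\R^k,\R^p)$.
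\item[b)] If $\kappa_m<\infty$, there is a $C$-Lipschitz function $\rho:\cX\to[0,1]$ with $\lambda(\rho\leq s)\leq Cs^{\kappa_m}$ for all $s\geq 0$, and with the following property. For every $t\in[0,1]$ there is a sampler with $m$ generators, bounded by $C$ and $C$-Lipschitz in $z$, such that
\[
\nu_x=\mu_x\ \text{ whenever }\rho(x)>t,\qquad \|\nabla_xg_i(x,z)\|+\|\nabla\alpha_i(x)\|\leq\frac{C}{\rho(x)\vee t}\ \text{ a.e.}
\]
For $t>0$ it belongs to $\cS_{m,C/t}$. For $t=0$ it is exact, and the maps $g_i(\cdot,z)$ are locally Lipschitz on $\{\rho>0\}$ and belong to $W^{1,q}(\cX)$ for all $1\leq q<\kappa_m$.
\end{itemize}
\end{proposition}

The same cut, made in the data manifold itself, produces encoders.

\begin{proposition}\label{prop:enc}
Let $\cX$ be a point, $\mu\in\cP(\cE,K)$ and $k=6d+2$. There is $g\in\cH^\beta_C(\R^k,\cM)$ with $g_\#\gamma_k=\mu$ such that, for every $t\in(0,1]$, there are $(C/t)$-Lipschitz maps $\varphi_1,\dots,\varphi_m:\R^p\to B^k(0,C)$ with
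\[
\mu\{y:\ g(\varphi_i(y))\neq y\text{ for all }i\}\leq Ct^{\ell_m}.
\]
The left side is zero if $\ell_m=\infty$. If $\ell_m=m$ or $m>d$, one can take $k=d$.
\end{proposition}

Both propositions are proved in Section~\ref{app:cut}.

\section{Proof of the optimality}

\subsection{Invalid samples or unstable samples}

The lower bounds for conditional sampling follow from one inequality, which assumes no regularity. Let $X\sim\lambda$ be independent of $Z$, and let $I$ have law $\alpha(X)$. Given $(X,Z,I)$, let $X'$ have the law $\lambda$ conditioned on the ball $B(X,t)$.

\begin{theorem}\label{thm:master}
Suppose $\kappa_m<\infty$. There are $\eta,t_0,c>0$ such that for every $\mu\in\cP(\cE,K)$, every sampler with $m$ generators and every $t\in(0,t_0]$,
\begin{equation}\label{eq:master}
\PP\Big(\dist\big(g_I(X,Z),\cM_X\big)>\eta\Big)+\PP\Big(\|g_I(X,Z)-g_I(X',Z)\|>\eta\Big)\geq c\,t^{\kappa_m}.
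\end{equation}
The inequality also holds conditionally on $Z=z$, for every $z$.
\end{theorem}

The proof is in Section~\ref{app:master}. With probability at least $ct^{\kappa_m}$, either the sample is far from the support, or a perturbation of size $t$ of the condition moves it by a fixed amount, with the same seed and the same generator. The bound is sharp at both ends. In Proposition~\ref{prop:cond}, the exact sampler makes the first term zero and the second $O(t^{\kappa_m})$, while the sampler with parameter $Ct$ does the reverse.

\subsection{Sharp regularity of conditional generators}

We first obtain a smooth noise outsourcing lemma with a necessary and sufficient condition, together with the exact cost of its failure.

\begin{theorem}\label{thm:lip}
Let $\mu\in\cP(\cE,K)$. The following are equivalent:
\begin{itemize}
\item[i)] $m\geq\gen(\cX)$;
\item[ii)] there is an exact sampler with $m$ generators that are continuous in $x$;
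\item[iii)] there is an exact sampler with a Gaussian seed and $m$ generators in $\cH^\beta_C(\cX\times\R^{b+2d+1},\R^p)$.
\end{itemize}
Moreover, for all $\gamma>0$ and $L\geq C$,
\[
cL^{-\kappa_m}\leq\inf_{\nu\in\cS_{m,L}}d_\gamma(\nu,\mu)\leq CL^{-\kappa_m}.
\]
\end{theorem}

By Lemma~\ref{lem:classical}, $m$ generators always achieve the error $L^{-2m}$, and $\lfloor b/2\rfloor+1$ generators are always enough for exactness. Section~\ref{sec:ex} shows that neither statement can be improved.

Gradient penalties and the reparametrization trick involve moments of the Jacobian rather than its supremum. For $q\geq1$, let $J_q(\varepsilon)$ be the infimum of $\sum_i\E\|\nabla_xg_i(X,Z)\|^q$ over samplers with $m$ generators such that $g_i(\cdot,z)\in W^{1,1}(\cX)$ for all $z$, and $d_\gamma(\nu,\mu)\leq\varepsilon$.

\begin{theorem}\label{thm:moments}
Suppose $\kappa_m<\infty$. If $q<\kappa_m$, then $J_q(0)\leq C$. For $0<\varepsilon\leq c$,
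\[
J_q(\varepsilon)\asymp\log(1/\varepsilon)\quad\text{if }q=\kappa_m,\qquad\qquad J_q(\varepsilon)\asymp\varepsilon^{1-q/\kappa_m}\quad\text{if }q>\kappa_m.
\]
In particular, exact samplers whose Jacobians have a finite moment of order $q$ exist if and only if $q<\kappa_m$.
\end{theorem}

Both theorems are proved in Section~\ref{app:reg}.

\subsection{Minimax bounds}

We now observe $n$ independent pairs with law $\lambda(dx)\mu_x(dy)$.

\begin{theorem}\label{thm:minimax}
Suppose $b\geq1$ and $\cP(\cE,K/2)\neq\emptyset$. For $\gamma\geq1$, $n\geq2$ and $L\geq C$,
\[
c\big(r_n(\gamma,b+d)+L^{-\kappa_m}\big)\leq\inf_{\hat\nu}\sup_{\mu\in\cP(\cE,K)}\E\,d_\gamma(\hat\nu,\mu)\leq C\big(\log(n)^{C_2}r_n(\gamma,b+d)+L^{-\kappa_m}\big),
\]
where the infimum is over estimators with values in $\cS_{m,L}$.
\end{theorem}

The proof is in Section~\ref{app:minimax}. Let us point out three consequences for $m<\gen(\cX)$.
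\begin{itemize}
\item Generators in a fixed Hölder ball of order at least one give an inconsistent estimator. The minimax rate requires Lipschitz constants of order $r_n^{-1/\kappa_m}$, which is a power of $n$.
\item A bounded generator whose expansion in smooth wavelets stops at scale $\delta$ is $(C/\delta)$-Lipschitz, so its error is at least $c\delta^{\kappa_m}$. At the usual scale $\delta=n^{-1/(2\beta+b+d)}$, it misses the minimax Wasserstein rate whenever $\kappa_m<\beta+1$.
\item Small noise does not remove the obstruction. The laws $\mu_x*\mathcal N(0,\sigma^2\mathrm{Id})$ have smooth positive densities, but they put mass at most $Ce^{-c/\sigma^2}$ at distance more than $\eta$ from $\cM_x$. By \eqref{eq:master}, a sampler in $\cS_{m,L}$ that generates them exactly has $L\vee1\geq ce^{c/\sigma^2}$.
\end{itemize}

\subsection{Generators with inverses}

Let $\cX$ be a point. The estimator of \citet{S25} combines an adversarial loss with a penalty asking that $g_i\circ\varphi_i$ be close to the identity on part of the manifold. We consider the population loss
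\[
\mathcal L(g,\varphi,\alpha)=d_\gamma\Big(\sum_{i=1}^m\alpha_i(g_i)_\#\gamma_k,\ \mu\Big)+\E_{Y\sim\mu}\min_i\|g_i(\varphi_i(Y))-Y\|.
\]
Let $\mathcal L^*(m,k,\Lambda,L)$ be its infimum over probability weights $\alpha_i\geq\Lambda^{-1}$, $\Lambda$-Lipschitz generators $g_i:\R^k\to\R^p$, and $L$-Lipschitz encoders $\varphi_i:\R^p\to B^k(0,\Lambda)$.

\begin{theorem}\label{thm:enc}
Let $\mu\in\cP(\cE,K)$. For all $k,\Lambda,L\geq1$ we have $\mathcal L^*\geq c_{k,\Lambda}L^{-\ell_m}$. If $k\geq6d+2$ and $\Lambda,L\geq C$, then $\mathcal L^*\leq CL^{-\ell_m}$. In this range $\mathcal L^*=0$ if and only if $m\geq\cat(\cM)$. When $\ell_m=m$ or $m>d$, the upper bound holds for all $k\geq d$.
\end{theorem}

For injective generators the obstruction already shows in the generated law.

\begin{corollary}\label{cor:inj}
There is $\eta>0$ with the following property. Let $g_1,\dots,g_m:[0,1]^d\to\cM^\eta$ be injective with $\Lip(g_i)\Lip(g_i^{-1})\leq L$. Then every law $\nu$ carried by the union of their images satisfies $W_1(\nu,\mu)\geq cL^{-\ell_m-1}$. If $\cE$ is a torus and $m\leq d$, this order is attained.
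\end{corollary}

The proofs are in Section~\ref{app:enc}. We do not know whether Corollary~\ref{cor:inj} is sharp for every manifold.

\section{Examples}\label{sec:ex}

\subsection{The sphere and the torus}

By Lemma~\ref{lem:classical}, the torus $\mathbb T^d$ has $\ell_m=m$ for $m\leq d$, since a product of $m$ coordinate classes is nonzero. The sphere $\mathbb S^d$ has $\ell_1=d$ and $\ell_2=\infty$. The experiments of \citet{S25} use two generators on both $\mathbb S^2$ and $\mathbb T^2$. One generator is enough to sample either surface. To encode as well, two are necessary and sufficient on the sphere. On the torus, two leave a loss of order $L^{-2}$ and three remove it. Two injective generators near the torus leave a Wasserstein error of order $L^{-3}$.

\subsection{An orthogonal direction}

Let $\cX=\mathbb S^b$ with $b\geq2$, and let $\mu_x$ be uniform on the unit sphere of $x^\perp$. Sections are unit tangent fields. They exist over the complement of a point, and they exist globally if and only if $b$ is odd. So one generator is exact for odd $b$. For even $b$ we get $\kappa_1=b$ and $\kappa_2=\infty$.

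For $b=2$, this is the law of the second column of a uniform rotation matrix given the first. The whole matrix has a single smooth generator by Theorem~\ref{thm:one}. Generating it column by column forces a Jacobian with infinite second moment.

\subsection{A global phase}

Let $v$ be uniform on the unit sphere of $\mathbb C^D$, $D\geq 2$. We want to sample $v$ given $x=vv^*$, which is what remains of a phase retrieval problem once the measurements have been inverted. Here $\cX=\mathbb{CP}^{D-1}$, the fibres are circles and $\pi$ is the Hopf map. The generator $u$ of $H^2(\cX)$ satisfies $\pi^*u=0$ and $u^{D-1}\neq0$. Lemma~\ref{lem:classical} gives
\[
\kappa_m=2m\quad\text{for }m<D,\qquad \gen(\cX)=D=b/2+1.
\]
The number of generators needed is therefore unbounded, even for uniform laws on circles.

In high dimension the failure is not a rare event. Take a sampler in $\cS_{m,L}$ with $L\geq 1$, and let $\bar g_i$ be the projection of $g_i$ on the ball of radius $2$. The function $v\mapsto\langle\bar g_i(vv^*,z),v\rangle$ is odd and $4L$-Lipschitz. Its modulus is at least $1/2$ whenever $g_i$ is within $1/2$ of the correct circle. By concentration on the sphere, the output is that close with probability at most $4me^{-c_0D/L^2}$, for a universal $c_0>0$.

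\begin{thebibliography}{99}\small
\bibitem[Blumenthal and Corson(1970)]{BC} R. M. Blumenthal and H. H. Corson. On continuous collections of measures. \emph{Ann. Inst. Fourier}, 20, 1970.
\bibitem[Cornea et al.(2003)]{CLOT} O. Cornea, G. Lupton, J. Oprea and D. Tanré. \emph{Lusternik--Schnirelmann Category}. AMS, 2003.
\bibitem[Cornish et al.(2020)]{Cornish} R. Cornish, A. Caterini, G. Deligiannidis and A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. \emph{ICML}, 2020.
\bibitem[Dacorogna and Moser(1990)]{DM} B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincaré C}, 7, 1990.
\bibitem[Dahal et al.(2023)]{Dahal} B. Dahal, A. Havrilla, M. Chen, T. Zhao and W. Liao. On deep generative models for approximation and estimation of distributions on manifolds. arXiv:2302.13183, 2023.
\bibitem[Farber(2003)]{Farber} M. Farber. Topological complexity of motion planning. \emph{Discrete Comput. Geom.}, 29, 2003.
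\bibitem[Federer and Fleming(1960)]{FF} H. Federer and W. H. Fleming. Normal and integral currents. \emph{Ann. of Math.}, 72, 1960.
\bibitem[Haj{\l}asz(1996)]{Hajlasz} P. Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, 5, 1996.
\bibitem[Hang and Lin(2003)]{HL} F. Hang and F. Lin. Topology of Sobolev mappings, II. \emph{Acta Math.}, 191, 2003.
\bibitem[Jerrard(1999)]{Jerrard} R. L. Jerrard. Lower bounds for generalized Ginzburg--Landau functionals. \emph{SIAM J. Math. Anal.}, 30, 1999.
\bibitem[Jost et al.(2015)]{JKR} J. Jost, M. Kell and C. S. Rodrigues. Representation of Markov chains by random maps: existence and regularity conditions. \emph{Calc. Var. PDE}, 54, 2015.
\bibitem[Khrulkov and Oseledets(2019)]{KO} V. Khrulkov and I. Oseledets. Universality theorems for generative models. arXiv:1905.11520, 2019.
\bibitem[Kim and Milman(2012)]{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
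\bibitem[Kvalheim and Sontag(2024)]{KS} M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem[Lavenant(2019)]{Lavenant} H. Lavenant. Harmonic mappings valued in the Wasserstein space. \emph{J. Funct. Anal.}, 277, 2019.
\bibitem[Loaiza-Ganem et al.(2024)]{survey} G. Loaiza-Ganem, B. L. Ross, R. Hosseinzadeh, A. L. Caterini and J. C. Cresswell. Deep generative models through the lens of the manifold hypothesis: a survey and new connections. arXiv:2404.02954, 2024.
\bibitem[Quas(1991)]{Quas} A. N. Quas. On representations of Markov chains by random smooth maps. \emph{Bull. London Math. Soc.}, 23, 1991.
\bibitem[Salmona et al.(2022)]{Salmona} A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? \emph{NeurIPS}, 2022.
\bibitem[Sandier(1998)]{Sandier} E. Sandier. Lower bounds for the energy of unit vector fields and applications. \emph{J. Funct. Anal.}, 152, 1998.
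\bibitem[Schwarz(1966)]{Schwarz} A. S. Schwarz. The genus of a fiber space. \emph{Amer. Math. Soc. Transl.}, 55, 1966.
\bibitem[Smale(1987)]{Smale} S. Smale. On the topology of algorithms, I. \emph{J. Complexity}, 3, 1987.
\bibitem[Stéphanovitch(2024)]{S24} A. Stéphanovitch. Integral probability metrics on submanifolds: interpolation inequalities and optimal inference. arXiv:2406.01268, 2024.
\bibitem[Stéphanovitch(2025)]{S25} A. Stéphanovitch. Generative model for optimal density estimation on unknown manifold. arXiv:2506.19587, 2025.
\bibitem[Stéphanovitch et al.(2024)]{SAL} A. Stéphanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Tam et al.(2026)]{Tam} E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
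\bibitem[Tang et al.(2024)]{TLY} R. Tang, L. Lin and Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124, 2024.
\bibitem[Tang and Yang(2023a)]{TYa} R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Tang and Yang(2023b)]{TYb} R. Tang and Y. Yang. Estimating distributions with low-dimensional structures using mixtures of generative models. arXiv:2301.00890, 2023.
\bibitem[Tanielian et al.(2020)]{Tanielian} U. Tanielian, T. Issenhuth, E. Dohmatob and J. Mary. Learning disconnected manifolds: a no GAN's land. \emph{ICML}, 2020.
\bibitem[White(1988)]{White} B. White. Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. \emph{Acta Math.}, 160, 1988.
\bibitem[Zhou et al.(2023)]{Zhou} X. Zhou, Y. Jiao, J. Liu and J. Huang. A deep generative approach to conditional sampling. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
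\end{thebibliography}

\appendix

\section{Properties of the generators}

\subsection{Technical lemmas}\label{app:tech}

\subsubsection{Geometry of the model}

By compactness there is $\tau>0$ such that the nearest point $\Pi(x,w)$ of $\cE_x$ to $w$ is unique and smooth in $(x,w)$ on $\{\dist(w,\cE_x)<2\tau\}$. Local triviality gives $\mathbb H(\cE_x,\cE_{x'})\leq C\|x-x'\|$. Replacing $e'$ by a closest point of $\cE_x$, we deduce from Assumption~\ref{ass} that
\begin{equation}\label{eq:bilip}
\|e-e'\|\leq C\big(\|x-x'\|+\|F(e)-F(e')\|\big)\qquad\text{for }e\in\cE_x,\ e'\in\cE_{x'}.
\end{equation}
So $(\pi,F)$ is a uniformly bi-Lipschitz embedding of class $\cH^{\beta+1}_C$. Hence $\cM$ has reach at least $c$, and the joint law belongs to $\cP_\beta$ with dimension $b+d$ and constant $C$.

Mollifying the indicator of the complement of $\cM^{a/2}$ gives a nonnegative test function that vanishes on $\cM$ and equals one outside $\cM^a$. Thus every law $\nu$ on the space of pairs $(x,y)$ satisfies
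\begin{equation}\label{eq:test}
\nu\{\dist(\cdot,\cM)\geq a\}\leq C_a\,d_\gamma(\nu,\mu).
\end{equation}

We shall use two standard facts.
\begin{itemize}
\item The image of $\gamma_k$ by the coordinatewise map $\tanh$ has a density that is positive on $(-1,1)^k$ and extends by zero to a $C^\infty$ function.
\item The image of a smooth compactly supported density $\theta$ by a smooth submersion has a smooth density, which is positive on the image of $\{\theta>0\}$. To see this, use a partition of unity and coordinates in which the submersion is a projection.
\end{itemize}

\begin{lemma}\label{lem:finite}
The laws in $\cP_\beta$ with connected support lie in a finite union of unconditional classes $\cP(\cE,C)$.
\end{lemma}

\begin{proof}
Since $\beta+1>2$, the Arzelà--Ascoli theorem shows that the supports form a relatively compact family for the $C^2$ convergence of embedded submanifolds. Any $\cM$ in its closure is $C^2$-close to a $C^\infty$ submanifold $\cE$. For all supports $\cM'$ in a neighbourhood of $\cM$, the nearest point projection onto $\cE$ restricts to a uniformly bi-Lipschitz diffeomorphism $\cM'\to\cE$. This projection is smooth. Its inverse $F$ is therefore in $\cH^{\beta+1}_C$, and the projected law has a density in $\cH^\beta_C$ that is bounded below. Finitely many such neighbourhoods cover the family.
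\end{proof}

\subsubsection{Proof of Lemma \ref{lem:classical}}

By a theorem of \citet{Schwarz}, a bundle over a finite complex has genus at most $m$ if and only if its $m$-fold fibrewise join has a section. The join of $m$ path-connected spaces is $(2m-2)$-connected, so this section exists over the $(2m-1)$-skeleton. Hence $\kappa_m\geq2m$.

In the barycentric subdivision of a complex, the open stars of the barycentres of the $j$-faces are disjoint and contractible. Taking their union for each $j<m$ gives $\cat(\cE^{(m-1)})\leq m$.

Finally, suppose that the $q$-skeleton is covered by $m$ open sets of the required kind. The $i$-th class vanishes on the $i$-th set, so the product vanishes on the skeleton. Restriction to the $q$-skeleton is injective in degree $q$, so the product is zero. \qed

\subsection{Proofs of Theorem \ref{thm:one} and Corollary \ref{cor:one}}\label{app:one}

\begin{proof}[Proof of Theorem \ref{thm:one}]
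By Lemma~\ref{lem:finite} we may assume that $\mu=F_\#(f\vol)$ on a fixed smooth manifold $\cE$. We normalize $\vol$ to have mass one.

\textbf{Winding a box around the manifold.}
We construct a local diffeomorphism $\iota$, defined near a closed box of $\R^d$, that maps the open box onto $\cE$. For $d=1$, wrap an interval twice around the circle.

Let $d\geq2$. Any two unit tangent vectors are the end velocities of a smooth unit-speed curve that is geodesic near its ends. Nearby pairs of vectors are joined by $C^2$-small perturbations of this curve. By compactness, the curvature of all these curves can be bounded by a constant $C_0$. For a unit-speed curve $\xi$ with curvature at most $C_0$, and an orthonormal normal frame $(n_j)$ that is parallel for the normal connection, put
\[
\iota(s,v)=\exp_{\xi(s)}\Big(\sum_{j=1}^{d-1}v_jn_j(s)\Big).
\]
The differential of $\iota$ is an isometry at $v=0$. It depends continuously on $v$ and on the position, frame and curvature vector of $\xi$, which range over a compact set. So there is $r>0$, depending only on $\cE$ and $C_0$, such that $\iota$ is a local diffeomorphism for $\|v\|_\infty<2r$.

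Now concatenate such curves into a closed curve $\xi$, of period $T$, that visits an $(r/2)$-net of $\cE$. By considering a nearest point on $\xi$, every point of $\cE$ can be written as $\iota(s,v)$ with $s\in[0,T]$ and $\|v\|\leq r/2$. The box $(-1,T+1)\times(-r,r)^{d-1}$ has the required property.

Let $\psi:\R^d\to\cE$ be the composition of $\tanh$, an affine map onto this box, and $\iota$. It is a surjective local diffeomorphism with bounded derivatives of all orders. By the two facts of Section~\ref{app:tech}, $\psi_\#\gamma_d=f_0\vol$ with $f_0$ smooth and positive.

\textbf{Correcting the density.}
We need a diffeomorphism in $\cH^{\beta+1}_C$ that sends $f_0$ to $f$. We follow the argument of \citet{DM}. Fix $a\in(0,1)$ and a small $\varepsilon>0$. Mollifying and rescaling $f$ gives a smooth $f_1\geq c$ such that $h=f/f_1$ satisfies
\[
\int h\,d\vol=1,\qquad\|h-1\|_a\leq\varepsilon,\qquad\|f_1\|_{\beta+1}+\|h\|_\beta\leq C_\varepsilon.
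\]
For a $C^1$-small vector field $v$, the Jacobian of the diffeomorphism $\exp v$ is $1+\operatorname{div}v+Q(v)$. Here $Q(v)$ has mean zero and is a smooth function of the point, $v$ and $\nabla v$ that vanishes to second order at $(v,\nabla v)=0$. The product and composition inequalities in Hölder spaces give, for $v,w$ small in $\cH^{a+1}$,
\[
\|Q(v)-Q(w)\|_a\leq C(\|v\|_{a+1}+\|w\|_{a+1})\|v-w\|_{a+1},\qquad\|Q(v)\|_\beta\leq C\|v\|_{a+1}\|v\|_{\beta+1}.
\]
By Schauder's estimates, $\nabla\Delta^{-1}$ maps mean-zero functions in $\cH^a$ and $\cH^\beta$ to fields in $\cH^{a+1}$ and $\cH^{\beta+1}$, with norms at most some $C_1$. For $\varepsilon$ small, depending only on $\cE,a,\beta$, the map $v\mapsto\nabla\Delta^{-1}(h-1-Q(v))$ therefore preserves the set
\[
\{\|v\|_{a+1}\leq2C_1\varepsilon,\ \ \|v\|_{\beta+1}\leq2C_1\|h-1\|_\beta\}.
\]
This set is closed in $\cH^{a+1}$, and the map is a contraction for that norm. Its fixed point gives a diffeomorphism $\phi=\exp v$ with Jacobian $h$, and $\phi,\phi^{-1}\in\cH^{\beta+1}_C$.

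The map $\phi$ sends the density $f=f_1h$ to $f_2=f_1\circ\phi^{-1}$, which is in $\cH^{\beta+1}_C$. The time-one flow $\Psi$ of the field $\nabla\Delta^{-1}(f_0-f_2)/((1-t)f_0+tf_2)$ is in $\cH^{\beta+1}_C$, as is its inverse. It sends $f_0$ to $f_2$ by the continuity equation. The generator is $g=F\circ\phi^{-1}\circ\Psi\circ\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Write $\hat\mu=\hat g_\#\gamma_d$. By Theorem~\ref{thm:one}, $\mathcal G$ contains a generator of $\mu$. So $\delta:=d_{d/2}(\hat\mu,\mu)\leq2d_{d/2}(\mu_n,\mu)+1/n$.

Recording Taylor coefficients on an $\varepsilon^{2/d}$-net of $\cM$ shows that the restriction of $\cH^{d/2}_1$ to $\cM$ has uniform entropy at most $C\varepsilon^{-2}\log(1/\varepsilon)$. Dudley's bound gives $\E\delta\leq C\log(n)^{3/2}n^{-1/2}$, which settles the case $\gamma\geq d/2$.

For $1\leq\gamma<d/2$, both laws are in $\cP_\beta$. The interpolation inequality of \citet[Theorem 9]{S24} then states that
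\[
d_\gamma(\hat\mu,\mu)\leq C\log(1+\delta^{-1})^{C_2}\,\delta^{\frac{\beta+\gamma}{\beta+d/2}}.
\]
The right side is at most $C\log(n)^{C_2}(\delta\vee n^{-1})^{(\beta+\gamma)/(\beta+d/2)}$, and Jensen's inequality concludes.
\end{proof}

\subsection{Proof of Proposition \ref{prop:resample}}\label{app:resample}

Fix $r>0$ such that $2r\sqrt k$ is smaller than the injectivity radius of every fibre.

\textbf{A curve that sweeps the fibre.}
For $e\in\cE_x$ and $w=(w_1,\dots,w_J)\in(\R^N)^J$ with $\|w_j\|\leq\tau$, put
\[
e_0=e,\qquad e_j=\Pi(x,e_{j-1}+w_j),\qquad W(e,w)=e_J.
\]
The map $W$ is smooth. Any chain in $\cE_x$ with steps of length at most $\tau$ is obtained by taking its increments as the $w_j$. The fibres are connected and have bounded intrinsic diameter, so for a fixed large $J$, every $W(e,\cdot)$ is onto $\cE_x$.

Choose a smooth curve $s\in[-2,2]\mapsto w(s)$ in the set of admissible $w$, with $w(0)=0$, whose restriction to $(-1,1)$ visits a fine net of this set. Put $\xi(e,s)=W(e,w(s))$. Then $\xi(e,0)=e$. Since $W$ is uniformly Lipschitz, the curve $\xi(e,(-1,1))$ is $(r/2)$-dense in $\cE_x$ for every $e$, for the intrinsic distance.

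\textbf{Thickening the curve.}
The tangent spaces $T_{\xi(e,s)}\cE_x$ form a vector bundle of rank $d$ over $\cE\times[-2,2]$. It is isomorphic to the pull-back of a bundle over $\cE$. As $\dim\cE=b+d$, it is generated by $b+2d$ smooth sections. So there is a smooth family of surjections $A(e,s):\R^{k-1}\to T_{\xi(e,s)}\cE_x$. Replacing $A$ by $(AA^*)^{-1/2}A$, we may assume that $AA^*=\mathrm{Id}$. Using the exponential map of the fibre, put
\[
G(e,s,v)=\exp_{\xi(e,s)}\big(rA(e,s)v\big),\qquad(s,v)\in(-2,2)^k.
\]
Then $G(e,\cdot)$ is a submersion into $\cE_x$, and it maps $(-1,1)^k$ onto $\cE_x$.

Let $\psi(e,z)=G(e,\tanh z)$, so that $\psi(e,0)=e$. The map $(e,u)\mapsto(e,G(e,u))$ is a submersion onto the compact manifold $\{(e,e'):\pi(e)=\pi(e')\}$. Hence $\psi(e,\cdot)_\#\gamma_k$ has a density $h(e,\cdot)$ on $\cE_x$, with $h$ smooth and bounded below on this manifold.

\textbf{Reweighting the seed.}
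As in \citet{S25}, we correct the density in the latent space. The function
\[
\omega(e,z)=\frac{f(\psi(e,z))}{h(e,\psi(e,z))}
\]
is in $\cH^\beta_C(\cE\times\R^k)$ and is bounded below. The map $\psi(e,\cdot)$ sends $\omega(e,\cdot)\gamma_k$ to $f\vol_{\cE_x}$. In particular, $\omega(e,\cdot)\gamma_k$ is a probability measure.

We transport it by the heat flow of \citet{KM}. Let $P_t$ be the Ornstein--Uhlenbeck semigroup acting on $z$, and let $a_t=\exp(-t)$. Then
\[
\nabla_zP_t\omega(e,z)=\frac{a_t}{\sqrt{1-a_t^2}}\int y\;\omega\big(e,a_tz+\sqrt{1-a_t^2}\,y\big)\,d\gamma_k(y).
\]
Also, $P_t\omega$ is in $\cH^\beta_C$ and is bounded below. So the field $V_t=-\nabla_zP_t\omega/P_t\omega$ satisfies $\|V_t\|_\beta\leq Ca_t(1-a_t^2)^{-1/2}$, jointly in $(e,z)$.

This bound is integrable on $(0,\infty)$, and $\beta>1$. The flow of $V_t$ from time $0$ to time $\infty$ therefore defines diffeomorphisms $S(e,\cdot)$ of $\R^k$, with inverses $T(e,\cdot)$, such that $S-z$ and $T-z$ belong to $\cH^\beta_C(\cE\times\R^k)$. The measures $(P_t\omega)\gamma_k$ solve the continuity equation with velocity $V_t$, and they converge to $\gamma_k$. Hence $T(e,\cdot)_\#\gamma_k=\omega(e,\cdot)\gamma_k$. The maps
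\[
\Theta(e,z)=\psi(e,T(e,z)),\qquad\zeta(e)=S(e,0)
\]
have the required properties. \qed

\subsection{Proofs of Propositions \ref{prop:cond} and \ref{prop:enc}}\label{app:cut}

\textbf{The cut.}
Let $1\leq q\leq b$ and $S=\cX^{(q-1)}$. We identify $\cX$ with a polyhedron through its triangulation, which is bi-Lipschitz, and we pass to the barycentric subdivision. Each top simplex has vertices $v_0,\dots,v_b$, where $v_j$ is the barycentre of a $j$-face. For $x=\sum_ju_jv_j$ in this simplex, put
\[
\rho(x)=\sum_{j<q}u_j,\qquad R(x)=\frac1{\rho(x)}\sum_{j<q}u_jv_j\in S\quad\text{if }\rho(x)>0.
\]
These definitions agree on common faces. The function $\rho$ is Lipschitz, and $R$ is locally Lipschitz on $\{\rho>0\}$ with $\|\nabla R\|\leq C/\rho$. The inequality $\rho\leq s$ forces $q$ barycentric coordinates to be at most $s$, so $\lambda(\rho\leq s)\leq Cs^q$.

Suppose that $S$ is covered by relatively open sets $U_1,\dots,U_m$. Choose Lipschitz functions $a_i,\chi_i:S\to[0,1]$ such that $\sum_ia_i=1$, $\chi_i=1$ on $\supp a_i$, and $\supp\chi_i\subset U_i$. Consider the compact sets
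\[
P_i=\{(x',x)\in\supp\chi_i\times\cX:\ x'\text{ and }x\text{ lie in a common simplex of the subdivision}\}.
\]
The two projections $P_i\to\cX$ are homotopic along straight segments. Moreover $(R(x),x)\in P_i$ whenever $\chi_i(R(x))>0$.

Let $\theta_t=1\wedge(\rho/t)$ for $t>0$, and let $\theta_0$ be the indicator of $\{\rho>0\}$. For a vector-valued map $\Phi$ on $P_i$ that is bounded by $C$ and $C$-Lipschitz, define
\begin{equation}\label{eq:cutoff}
[\Phi]_{i,t}(x)=\theta_t(x)\,\chi_i(R(x))\,\Phi(R(x),x),
\end{equation}
with value zero where $\rho=0$ or $\chi_i\circ R=0$. Extend $\Phi$ to a bounded Lipschitz map on $\cX\times\cX$. Since $\theta_t/\rho=1/(\rho\vee t)$, the product rule gives
\[
\|\nabla[\Phi]_{i,t}\|\leq\frac{C}{\rho\vee t}\quad\text{a.e. on }\{\rho>0\}.
\]
For $t>0$ we also have $\|[\Phi]_{i,t}\|\leq C\rho/t$, so $[\Phi]_{i,t}$ is $(C/t)$-Lipschitz on all of $\cX$.

If the $U_i$ cover $\cX$ itself, we use the same notation with $S=\cX$, $\rho=1$, $R=\mathrm{Id}$ and smooth $a_i,\chi_i$.

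\begin{proof}[Proof of Proposition \ref{prop:cond}]
Take $q=\kappa_m$, or $S=\cX$ if $\kappa_m=\infty$. By definition, $S$ is covered by $m$ sets $U_i$ that carry sections. The first projection of $P_i$ thus lifts to $\cE$. By homotopy lifting, so does the second. Approximate this lift within $\tau$ by a polynomial map into $\R^N$, and apply $\Pi(x,\cdot)$. We obtain a map $\sigma_i$, smooth near $P_i$, with $\sigma_i(x',x)\in\cE_x$. Define
\[
g_i(\cdot,z)=\big[F\circ\Theta(\sigma_i(\cdot,\cdot),z)\big]_{i,t},\qquad\alpha_i=\theta_t\,(a_i\circ R)+\frac{1-\theta_t}{m}.
\]
If $\rho(x)>t$ and $\alpha_i(x)>0$, both cutoffs in \eqref{eq:cutoff} equal one. Then $g_i(x,Z)\sim\mu_x$ by Proposition~\ref{prop:resample}. The gradient bounds were proved above.

As $t\to0$, the generators converge boundedly to those with $t=0$. Their gradients are dominated by $C/\rho$, which has finite moments of all orders below $\kappa_m$. As $\kappa_m\geq2$, this gives the Sobolev regularity.

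When $\kappa_m=\infty$, the cutoffs and the maps $x\mapsto\sigma_i(x,x)$ are smooth, which gives a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:enc}]
We make the cut in $\cE$ instead of $\cX$, with $q=\ell_m$ and with sets $U_i$ whose inclusions are null-homotopic. By Whitney's theorem we may view $\cE$ as a submanifold of $\R^{2d}$. On the compact set $P=\bigcup_iP_i\times\{i\}\subset\R^{4d+1}$, the map $\mathrm{pr}(x',x,i)=x$ is homotopic to $(x',x,i)\mapsto x'$. As $\cE$ is connected, it is null-homotopic.

By Borsuk's homotopy extension theorem, $\mathrm{pr}|_P$ extends to a continuous map $G_0:\R^{4d+1}\to\cE$ that is constant outside a ball. Let $G_1$ be a smooth $\R^{2d}$-valued map, uniformly close to $G_0$ and constant outside a ball. Let $\chi$ be a smooth cutoff equal to one on $P$ and supported close to $P$. Projecting $\chi\,\mathrm{pr}+(1-\chi)G_1$ onto $\cE$ gives a smooth map $G:\R^{4d+1}\to\cE$, with bounded derivatives, that equals $\mathrm{pr}$ on $P$. Define
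\[
g(w,z)=F\circ\Theta(G(w),z),\qquad(w,z)\in\R^{4d+1}\times\R^{2d+1}.
\]
For each $w$ we have $g(w,\cdot)_\#\gamma_{2d+1}=\mu$, so $g_\#\gamma_{6d+2}=\mu$.

The map $\Phi_i(x',x)=((x',x,i),\zeta(x))$ satisfies $g(\Phi_i(x',x))=F(x)$ on $P_i$. Put $\varphi_i=[\Phi_i]_{i,t}\circ F^{-1}$ on $\cM$, and extend it to $\R^p$ by Kirszbraun's theorem followed by projection on a ball. If $\rho(x)\geq t$, then $g(\varphi_i(F(x)))=F(x)$ for any $i$ with $a_i(R(x))>0$. The remaining points have measure at most $Ct^{\ell_m}$.

For the last claim, let $g$ be the generator built in Section~\ref{app:one}. For integer $\beta$ we build it with the exponent $\beta-1/2$. It has a bounded $C$-Lipschitz right inverse on every ball of $\cM$ of a fixed small radius. Take a triangulation so fine that $F$ maps every closed star into such a ball. Take $q=m$, or $S=\cE$ if $m>d$, and let $U_i$ be the union of the open stars in $S$ of the barycentres of the $(i-1)$-faces. For $(x',x)\in P_i$, the point $x'$ lies in exactly one of these open stars, and $x$ lies in the closed star in $\cE$ of the same barycentre. Let $\Phi_i(x',x)$ be the value at $F(x)$ of the right inverse attached to that barycentre, and conclude as before.
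\end{proof}

\section{Proofs of the lower bounds and of the statistical results}

\subsection{Size of an unavoidable set}

\begin{lemma}\label{lem:waist}
Let $\Sigma\subset\cX$ meet the image of every map $\cX^{(q)}\to\cX$ that is homotopic to the inclusion. Then $\lambda(\Sigma^t)\geq ct^q$ for all $t\in(0,1]$.
\end{lemma}

\begin{proof}
Let $a$ be uniform in the ball of $\R^{p_0}$ whose radius is half the reach of $\cX$. Let $\phi_a(x)$ be the nearest point of $\cX$ to $x+a$. Each $\phi_a$ is $C$-Lipschitz and homotopic to the identity. The normal tube over a ball of $\cX$ of radius $s$ has volume at most $Cs^b$. Hence $\PP(\|\phi_a(x)-y\|\leq s)\leq Cs^b$ for all $x,y\in\cX$.

Let $x_1,\dots,x_J$ be a $t$-net of $\cX^{(q)}$ with $J\leq Ct^{-q}$. Let $y_1,\dots,y_{J'}$ be a maximal $t$-separated subset of $\Sigma$. For every $a$, the set $\phi_a(\cX^{(q)})$ meets $\Sigma$, so some $\phi_a(x_j)$ is within $Ct$ of some $y_l$. The union bound gives $1\leq Ct^{-q}J't^b$. The balls $B(y_l,t/2)$ are disjoint and contained in $\Sigma^t$, so $\lambda(\Sigma^t)\geq cJ't^b\geq ct^q$.
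\end{proof}

The hypothesis holds with $q=\kappa_m$ whenever $\cX\setminus\Sigma$ is a union of $m$ open sets that carry sections. Indeed, suppose that a map homotopic to the inclusion avoided $\Sigma$. It would lift to $\cE$ over the preimages of these sets. So would the inclusion, by homotopy lifting, and this contradicts $\gen(\cX^{(\kappa_m)})>m$. In the same way, the lemma applies on $\cE$ with $q=\ell_m$ to the complement of $m$ open sets with null-homotopic inclusions.

\subsection{Proof of Theorem \ref{thm:master}}\label{app:master}

Fix $z$ and omit it from the notation. Choose $\theta\in(0,1)$ such that $\lambda(B(x,t/2))>2\theta\lambda(B(x',t))$ for all $x,x'\in\cX$ and $t\leq1$. Let $G_i$ be the set of $x$ such that
\[
\dist(g_i(x),\cM_x)\leq\eta\quad\text{and}\quad\lambda\{x'\in B(x,t):\|g_i(x')-g_i(x)\|>\eta\}\leq\theta\lambda(B(x,t)).
\]
If $X\notin\bigcup_iG_i$, then whatever the value of $I$, one of the two events in \eqref{eq:master} has conditional probability at least $\theta$. It is therefore enough to show that $\lambda(\cX\setminus\bigcup_iG_i)\geq ct^{\kappa_m}$.

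Let $x_1,x_2\in G_i$ with $\|x_1-x_2\|\leq t/2$. The ball $B(x_1,t/2)$ lies in $B(x_1,t)\cap B(x_2,t)$. By the choice of $\theta$, it is not covered by the two exceptional sets. Hence $\|g_i(x_1)-g_i(x_2)\|\leq2\eta$. For $x\in G_i$, choose $\sigma(x)\in\cE_x$ with $\|F(\sigma(x))-g_i(x)\|\leq\eta$. By \eqref{eq:bilip},
\[
\|\sigma(x_1)-\sigma(x_2)\|\leq C(t+\eta).
\]

Let $U_i$ be the open $(t/4)$-neighbourhood of $G_i$ in $\cX$. Take a locally finite partition of unity $(\chi_j)$ on $U_i$, subordinate to balls $B(x_j,t/4)$ with $x_j\in G_i$. Put $w(x)=\sum_j\chi_j(x)\sigma(x_j)$. The centres that contribute at $x$ are within $t/2$ of each other and within $t/4$ of $x$. So $\dist(w(x),\cE_x)\leq C(t+\eta)$, which is at most $\tau$ once $t_0$ and $\eta$ are small. Thus $x\mapsto\Pi(x,w(x))$ is a continuous section over $U_i$.

Lemma~\ref{lem:waist} now applies to $\Sigma=\cX\setminus\bigcup_iU_i$ with $q=\kappa_m$. The set $\Sigma^{t/4}$ is disjoint from every $G_i$, and its measure is at least $ct^{\kappa_m}$. \qed

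\subsection{Proofs of Theorems \ref{thm:lip} and \ref{thm:moments}}\label{app:reg}

Since $\mathbb H(\cM_x,\cM_{x'})\leq C\|x-x'\|$, we have $\dist(y,\cM_x)\leq C\dist((x,y),\cM)$. By \eqref{eq:test}, the first term of \eqref{eq:master} is therefore at most $Cd_\gamma(\nu,\mu)$.

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Proposition~\ref{prop:cond}~a) shows that i) implies iii), and iii) clearly implies ii). Assume ii). By Fubini's theorem, there is a value $z$ of the seed given which the first event in \eqref{eq:master} has probability zero. The maps $g_i(\cdot,z)$ are uniformly continuous, so the second event is impossible for small $t$. Theorem~\ref{thm:master} then forces $\kappa_m=\infty$, which is i).

For the rate we may assume $\kappa_m<\infty$. For $\nu\in\cS_{m,L}$ and $t=\eta/L$, the second term of \eqref{eq:master} vanishes. This gives the lower bound. For the upper bound, use Proposition~\ref{prop:cond}~b) with $t=C/L$. The joint laws then differ by at most $\lambda(\rho\leq t)\leq CL^{-\kappa_m}$ in total variation.
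\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Write $\kappa=\kappa_m$. The sampler of Proposition~\ref{prop:cond}~b) with $t=c\varepsilon^{1/\kappa}$ has error at most $\varepsilon$. Its moments satisfy
\[
\sum_i\E\|\nabla_xg_i\|^q\leq C\int(\rho\vee t)^{-q}d\lambda\leq C+C\int_t^1s^{\kappa-q-1}ds.
\]
This gives the three upper bounds.

For the lower bounds, let $H(\cdot,z)$ be the Hardy--Littlewood maximal function of $\sum_i\|\nabla_xg_i(\cdot,z)\|$ on $\cX$. For almost all $x,x'$, we have the pointwise inequality \citep[see][]{Hajlasz}
\[
\|g_i(x,z)-g_i(x',z)\|\leq C\|x-x'\|\big(H(x,z)+H(x',z)\big).
\]
The variable $X'$ is independent of $Z$ and has density at most $C$ with respect to $\lambda$. The second term of \eqref{eq:master} is thus at most $C\PP(H(X,Z)>c/t)$, and the first is at most $C\varepsilon$. It follows that
\[
\PP(H(X,Z)>u)\geq cu^{-\kappa}\qquad\text{for }C\leq u\leq c\varepsilon^{-1/\kappa}.
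\]
Integrating against $qu^{q-1}du$ gives $\E H^q\geq c\log(1/\varepsilon)$ for $q=\kappa$, and $\E H^q\geq c\varepsilon^{1-q/\kappa}$ for $q>\kappa$. Since $q\geq\kappa\geq2$, the maximal inequality gives $\E H^q\leq C\sum_i\E\|\nabla_xg_i\|^q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\textbf{Upper bound.}
The joint laws belong to $\cP_\beta$ with dimension $b+d$. By \eqref{eq:rate}, there is an estimator $\tilde\mu$ with risk at most $C\log(n)^{C_2}r_n(\gamma,b+d)$. Let $\bar\mu$ minimize $d_\gamma(\cdot,\tilde\mu)$, up to $1/n$, over a countable dense subset of $\cP(\cE,K)$. Then $d_\gamma(\bar\mu,\mu)\leq2d_\gamma(\tilde\mu,\mu)+1/n$. The constants in Theorem~\ref{thm:lip} are uniform over the class. So to $\bar\mu$ we can attach $\hat\nu\in\cS_{m,L}$ with $d_\gamma(\hat\nu,\bar\mu)\leq CL^{-\kappa_m}$.

\textbf{Lower bound.}
The term $L^{-\kappa_m}$ is given by Theorem~\ref{thm:lip}, for every target and every sample. For the other term we use Assouad's lemma, with perturbations that preserve the marginal $\lambda$.

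Fix $\mu^0\in\cP(\cE,K/2)$. Near a point of its support, choose a chart $u\in\R^{b+d}$ made of $b$ linear coordinates of $x$ that chart $\cX$, and of $d$ linear coordinates of $y$. Let $\psi\neq0$ be a smooth function supported in the unit cube, with zero integral in the last variable. Let $\psi_j=\psi((\cdot-u_j)/h)$, for $j\leq J\asymp h^{-b-d}$, have disjoint supports in a fixed compact part of the chart.

For $\omega\in\{-1,1\}^J$, add $a\sum_j\omega_j\psi_j$ to the joint density in this chart. The marginal is unchanged, and for $a\leq ch^\beta$ we obtain $\mu^\omega\in\cP(\cE,K)$. Multiplying by a fixed cutoff turns the $\psi_j$ into ambient test functions, and every sum $ch^\gamma\sum_j\pm\psi_j$ is in $\cH^\gamma_1$. Hence
\[
d_\gamma(\hat\nu,\mu^\omega)\geq ch^\gamma\sum_j\Big|\int\psi_j\,d(\hat\nu-\mu^\omega)\Big|.
\]
Flipping $\omega_j$ changes $\int\psi_j\,d\mu^\omega$ by $2ah^{b+d}\int\psi^2$. The $\chi^2$ divergence between the two laws is at most $Ca^2h^{b+d}$. So the risk is at least $cah^\gamma$ whenever $na^2h^{b+d}\leq c$. The choice $h\asymp n^{-1/(2\beta+b+d)}$, $a=ch^\beta$ gives the first term of \eqref{eq:rate}. The choice $h\asymp1$, $a=cn^{-1/2}$ gives the second. \qed

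\subsection{Proofs of Theorem \ref{thm:enc} and Corollary \ref{cor:inj}}\label{app:enc}

Choose $\eta>0$ such that every support $\cM$ has reach larger than $2\eta$.

\begin{lemma}\label{lem:enc}
Let $\mathcal Z$ be convex. Let $g_i:\mathcal Z\to\cM^\eta$ and $\varphi_i:\cM\to\mathcal Z$ be continuous, for $i\leq m$, and suppose that each $g_i\circ\varphi_i$ is $L$-Lipschitz with $L\geq1$. Then
\[
\mu\{y:\ \min_i\|g_i(\varphi_i(y))-y\|\geq\eta\}\geq cL^{-\ell_m}.
\]
\end{lemma}

\begin{proof}
We may assume $\ell_m<\infty$. Let $U_i=\{y\in\cM:\|g_i(\varphi_i(y))-y\|<2\eta\}$, and let $\Pi_\cM$ be the nearest point projection. Projecting the segment from $y$ to $g_i(\varphi_i(y))$ shows that the inclusion of $U_i$ in $\cM$ is homotopic to $\Pi_\cM\circ g_i\circ\varphi_i$. This map factors through the convex set $\mathcal Z$, so it is null-homotopic.

Let $\Sigma=\cM\setminus\bigcup_iU_i$. All $m$ reconstruction errors are at least $\eta$ within distance $\eta/(L+1)$ of $\Sigma$. Lemma~\ref{lem:waist}, applied to $F^{-1}(\Sigma)$ in $\cE$, gives the result.
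\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:enc}]
Suppose first that $g_i(z)\notin\cM^\eta$ for some $i$ and some $z\in B^k(0,\Lambda)$. Then $g_i$ maps $B^k(z,\eta/(2\Lambda))$ outside $\cM^{\eta/2}$. By \eqref{eq:test}, the first term of $\mathcal L$ is at least $c_{k,\Lambda}$. Otherwise, Lemma~\ref{lem:enc} applies with $\mathcal Z=B^k(0,\Lambda)$, and the second term is at least $c(\Lambda L)^{-\ell_m}$.

For the upper bounds, take $\alpha_i=1/m$, and take $g_i=g$ and $\varphi_i$ from Proposition~\ref{prop:enc} with $t=C/L$. Extra latent coordinates are ignored.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inj}]
By Kirszbraun's theorem, $g_i^{-1}$ extends to a map $\varphi_i:\R^p\to[0,1]^d$ with the same Lipschitz constant. The map $g_i\circ\varphi_i$ is $L$-Lipschitz and fixes the image of $g_i$. Hence
\[
\min_i\|g_i(\varphi_i(y))-y\|\leq(L+1)\dist(y,\supp\nu).
\]
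By Lemma~\ref{lem:enc}, a $\mu$-mass at least $cL^{-\ell_m}$ lies at distance at least $\eta/(L+1)$ from $\supp\nu$. This gives the lower bound.

Now let $\cE=\R^d/\mathbb Z^d$, $m\leq d$ and $t<1/(4m)$. The cubes $Q_i=[t,1-t]^d+\frac im(1,\dots,1)$, for $i\leq m$, embed in the torus with distortion at most $C/t$. A point outside all of them has, for each $i$, a coordinate within $t$ of $i/m$ modulo one. These $m$ coordinates are distinct, so such points have measure at most $Ct^m$. Each of them is within $t\sqrt d$ of $Q_1$. Moving their mass to $Q_1$ and applying $F$ gives a law $\nu$ carried by $\bigcup_iF(Q_i)$, with $W_1(\nu,\mu)\leq Ct^{m+1}$. It remains to take $t=C/L$.
\end{proof}

\end{document}
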